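\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the tightness of linear relaxations\\ with multi-neuron cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear robustness certificates enclose each activation of a neural network between two lines. Tang bounded the resulting error by a weighted sum $\err$ of the distances between these lines. We determine how much of this error remains after adding valid linear inequalities that couple at most $k$ neurons each. For every ReLU network with $d$ inputs, $m$ layers and width $n$, the remaining error is at most $\err\cdot\min\{1,\sqrt{3dm\log(n+1)/k}\}$. A version of this bound holds for general activations. For sufficiently wide networks with at least two hidden layers, we show that the rate is optimal up to an absolute constant, jointly in all four parameters. For deep Gaussian networks, in a range of radii and cut sizes, we show that the error decays as $(\log k)/k$, and we find the leading constant.
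\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be the margin between two classes of an $m$-layer neural network classifier. Certifying robustness at a test point $x_0$ amounts to bounding from below the attack score
\[
f^*:=\min_{x\in B}f(x),\qquad B:=\{x:\|x-x_0\|_\infty\le\epsilon\}.
\]
Linear relaxation methods do so by replacing each activation with a lower and an upper line.

When the two lines are parallel, the main result of Tang \cite{tang} states that the certificate falls short of $f^*$ by at most
\begin{equation}\label{eq:tang}
\err:=\sum_j|a_j|\,(b_{U,j}-b_{L,j}).
\end{equation}
The sum is over hidden neurons, $b_{U,j}-b_{L,j}$ is the vertical distance between the lines, and $a_j$ is the coefficient that neuron $j$ receives in back-substitution. Equality already holds for $f(x)=\max(x,0)$ on $[-1,1]$. A better guarantee for all networks therefore requires more inequalities.

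A common remedy is to add \emph{cuts}: valid linear inequalities that couple a group of $k$ neurons. In this paper we ask what fraction of $\err$ survives them.

\subsection{Related Works}
\paragraph{Single-neuron relaxations}
Fast-Lin \cite{weng}, its dual form \cite{wong}, CROWN \cite{crown} and interval bound propagation (IBP) \cite{gowal} relax one neuron at a time. Salman et al.\ \cite{salman} observed that even the best such relaxation can be loose. Besides \eqref{eq:tang}, the work \cite{tang} analyzes a single ReLU layer and networks with non-negative weights; it does not resolve the case of random multi-layer networks. The tightness of IBP on random deep linear networks is studied in \cite{mao-ibp}.

\paragraph{Multi-neuron relaxations}
Cuts on groups of neurons are used in $k$-ReLU \cite{singh} and PRIMA \cite{prima}. Mao, Zhang and Vechev \cite{mao-multi} showed that layer-wise and cross-layer multi-neuron relaxations remain incomplete. Their result does not give a rate in $k$. Other methods use all inputs of a neuron \cite{tjandra} or Euclidean constraints on a whole layer \cite{sdpcrown,affine}.

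\paragraph{Sparse cutting planes}
The closest work in method is that of Dey, Molinaro and Wang \cite{dey}. They bound the Euclidean distance between a polytope and the intersection of its valid $k$-sparse inequalities, in terms of the number of vertices. They also show that their bound is tight up to logarithmic factors for random $0/1$ polytopes. Our upper bound adapts their idea of sampling the terms of a dense inequality. Their lower bound does not transfer directly: a polytope must first be realized by a network, and cuts may then use the neurons of that realization.

\paragraph{Our contribution}
Proposition~\ref{prop:upper} multiplies the bound \eqref{eq:tang} by a factor that decays with $k$, with no assumption on the weights. Proposition~\ref{prop:lower} gives a matching lower bound for ReLU networks, with no logarithmic loss. Proposition~\ref{prop:gauss} computes the error on Gaussian networks whose depth may grow polynomially with the width. Both lower bounds allow any number of cuts, exact intermediate bounds, and groups that span several layers.

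\subsection{Notation}
\paragraph{Networks}
Put $y^0=x$ and $z^\ell=W^\ell y^{\ell-1}+b^\ell$ for $\ell\in[m]$, where $m\ge2$. For $\ell<m$, the vector $y^\ell$ is obtained by applying a continuous activation to each entry of $z^\ell$. The output is the scalar $f=z^m$. We write $H$ for the set of all hidden neurons, and $z_j(x),y_j(x)$ for the values of neuron $j$ at input $x$. The width is the size of the largest hidden layer.

\paragraph{General notation}
We write $[\cdot]_+$ for ReLU, $\|\cdot\|$ for the Euclidean norm, and $v_I$ for the restriction of $v$ to an index set $I$. We put $\|v\|_{(q)}:=\max_{|I|\le q}\|v_I\|$. A vector is $q$-sparse if it has at most $q$ nonzero entries. Logarithms are natural unless a base is shown, and $\sgn0=1$.

\section{The $k$-neuron closure: A framework for analyzing cuts}
To cover every way of choosing cuts, we impose all of them at once.

\begin{defn}[State]
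A state is a triple $(x,z,y)$ with $x\in B$ that satisfies the affine equations $z^\ell=W^\ell y^{\ell-1}+b^\ell$ for all $\ell\in[m]$. It is exact if it also satisfies the activation equations.
\end{defn}

\begin{defn}[$k$-neuron closure]
For $k\ge1$, let $P_k$ be the set of states such that
\[
(z_I,y_I)\in\conv\{(z_I(x'),y_I(x')):x'\in B\}
\quad\text{for all }I\subseteq H,\ |I|\le k.
\]
Its approximation error is $\Delta_k:=f^*-\min_{P_k}z^m\ge0$.
\end{defn}

Equivalently, $P_k$ consists of the states that satisfy every valid linear inequality in the pre- and post-activations of at most $k$ hidden neurons.

\paragraph{Relation to existing algorithms}
The meta-algorithm IBP-Lin of \cite{tang} combines the affine equations and the input box with valid single-neuron inequalities. Its error is therefore at least $\Delta_1$, for every schedule. Likewise, $k$-ReLU and PRIMA with groups of size $k$ have error at least $\Delta_k$. The closure does not model branching or the dense constraints of \cite{tjandra,sdpcrown,affine}. It also measures tightness only: computing the best right-hand side of a cut may be expensive.

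\section{Main result}
We first recall the relaxation behind \eqref{eq:tang}.

\begin{defn}[Parallelogram relaxation \cite{tang}]
A parallelogram relaxation consists of slopes $D_j$ and offsets $b_{L,j},b_{U,j}$ such that
\[
b_{L,j}\le y_j(x)-D_jz_j(x)\le b_{U,j}\qquad(j\in H,\ x\in B).
\]
Let $D^\ell$ be the diagonal matrix of slopes in layer $\ell$. The coefficients in \eqref{eq:tang} are given by $a^{m-1}=W^m$ and $a^{\ell-1}=a^\ell D^\ell W^\ell$.
\end{defn}

For a ReLU with pre-activation bounds $l<0<u$, the standard choice is $D=u/(u-l)$, $b_L=0$ and $b_U=-lu/(u-l)$. Other ReLUs are represented exactly.

For each neuron with a nonzero term in $\err$, define its relative position between the two lines by
\[
u_j(x):=\frac{y_j(x)-D_jz_j(x)-b_{L,j}}{b_{U,j}-b_{L,j}}\in[0,1].
\]
Let $M(\alpha)$ be the least number of points in the unit cube whose convex hull is within $\ell_\infty$-distance $\alpha$ of $u(x)$ for every $x\in B$. For example, if each $u_j$ is $L$-Lipschitz in $\ell_\infty$, then a grid gives $M(\alpha)\le\lceil L\epsilon/\alpha\rceil^d$.

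\begin{restatable}[Approximation error with $k$-neuron cuts]{proposition}{propupper}\label{prop:upper}
For every network and every parallelogram relaxation of it, the following hold.
\begin{enumerate}
\item For all $k>d$ and $\alpha\ge0$,
\[
\Delta_k\le\err\cdot\min\left\{1,\ 2\alpha+\sqrt{\frac{\log M(\alpha)}{2(k-d)}}\right\}.
\]
\item If the network is a ReLU network of width at most $n$, then for all $k\ge1$,
\[
\Delta_k\le\err\cdot\min\left\{1,\ \sqrt{\frac{3dm\log(n+1)}{k}}\right\}.
\]
\end{enumerate}
\end{restatable}

Applying the proposition to $-f$, or to one output of a sub-network, gives the other forms in which \eqref{eq:tang} is stated in \cite{tang}.

For ReLU networks, cuts on $O(dm\log(n+1)/\delta^2)$ neurons thus reduce the error to $\delta\err$. The group size grows only logarithmically with the width. The next result shows that none of the factors $d$, $m$ and $\log n$ can be removed, and that the exponent of $k$ is optimal.

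\begin{restatable}[Matching lower bound]{proposition}{proplower}\label{prop:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For all integers $d,k\ge1$, $m\ge3$ and $n\ge(dmk)^{C_0}$, there are an $m$-layer ReLU network with $d$ inputs and width at most $n$, and a box $B$, such that
\[
\Delta_k\ge c_0\,\err\cdot\min\left\{1,\ \sqrt{\frac{dm\log n}{k}}\right\}>0.
\]
Here $\err$ is computed from the standard parallelogram relaxation with exact pre-activation bounds. The inequality remains true if each cut may also involve all $d$ input variables.
\end{restatable}

In particular, a constant fraction of $\err$ can survive all cuts on $dm\log n$ neurons. This happens even when the input is one-dimensional.

\subsection{Approximation error of random ReLU networks}
Proposition~\ref{prop:upper} gives no gain when $k<d$. On random networks, cuts of this size do help, and we can compute by how much.

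A \emph{Gaussian network} is a ReLU network whose hidden layers all have size $d$, whose biases are zero, and whose weights are independent $\mathcal N(0,2/d)$ variables. Fix any test point with $\|x_0\|^2=d$, and put
\[
\rho:=2\epsilon\sqrt{d/\pi},\qquad
\Lambda:=\frac{(m-1)\,\epsilon^2d^{3/2}}{2\pi^2k}.
\]

\begin{restatable}[Exact asymptotics on Gaussian networks]{proposition}{propgauss}\label{prop:gauss}
Fix $\gamma\in(0,1/2)$ and $\rho_0>0$. Let $d\to\infty$, with $m,k,\epsilon$ depending on $d$ so that
\[
2\le m\le d^{\gamma/3},\qquad\rho\le\rho_0,\qquad
k\,d^{\gamma-1}\le\rho/\sqrt k\le d^{-\gamma}.
\]
\begin{enumerate}
\item The ratio $(f(x_0)-f^*)/\rho$ tends to $1$ in probability.
\item With probability tending to one, $C^{-1}\Lambda\log(2k)\le\Delta_k\le C\Lambda\log(2k)$, where $C$ depends only on $\rho_0$.
\item If $k\to\infty$, then $\Delta_k/(\Lambda\log k)\to1$ in probability.
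\end{enumerate}
\end{restatable}

For example, fix $\rho$, so that an attack changes the margin by a constant amount. Taking $\gamma=0.15$ covers $m\le d^{1/20}$ and $d^{0.31}\le k\le d^{0.56}$. In this range,
\[
\frac{\Delta_k}{f(x_0)-f^*}=(1+o(1))\,\frac{(m-1)\rho\sqrt d\,\log k}{8\pi k}
\]
in probability. The closure therefore changes from loose to tight when $k$ passes the order $m\sqrt d\log d$.

The logarithm has a simple source. A group of $k$ neurons shares a Euclidean budget $\rho$, which leaves variance $s^2=\rho^2/k$ to each. A neuron at distance $c\gg s$ from its kink can spend this variance on rare jumps across the kink, and so gains about $s^2/(4c)$. Summing over $s\ll c\ll\rho$ produces $\log k$.

\clearpage
\appendix
\noindent Symbols introduced in an appendix are local to it. We twice use the following consequence of Hoeffding's lemma. If each of $Y_1,\dots,Y_M$ is a centered sum of $N$ independent terms, each ranging over an interval of length $w$, then
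\begin{equation}\label{eq:max}
\E\max_iY_i\le w\sqrt{N\log M/2}.
\end{equation}

\section{Proof of Proposition~\ref{prop:upper}}
\propupper*
\begin{proof}
The formula defining $u_j$ makes sense for any state, and $u_j\in[0,1]$ on $P_k$. Replace $u_j$ by $1-u_j$ whenever $a_j<0$; this does not change $M(\alpha)$. Substituting $y_j=D_jz_j+(y_j-D_jz_j)$ from the last layer to the first gives, on $P_k$,
\[
z^m=A(z^1)+\sum_j|a_j|(b_{U,j}-b_{L,j})\,u_j
\]
for an affine function $A$. Comparing a state with the exact state at the same input gives $\Delta_k\le\err$, as in \cite{tang}. Assume from now on that $\err>0$, and put $\pi_j=|a_j|(b_{U,j}-b_{L,j})/\err$.

\textbf{Proof of first statement:}
The matrix $W^1$ has rank at most $d$. Hence, on states, $A(z^1)$ is an affine function of at most $d$ fixed entries of $z^1$. Draw $\kappa=k-d$ neurons $j_1,\dots,j_\kappa$ independently from $\pi$, and set
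\[
F=A(z^1)+\frac{\err}{\kappa}\sum_{i=1}^\kappa u_{j_i}.
\]
This is an affine function of the variables of at most $k$ neurons. Its value at any state of $P_k$ is therefore at least its minimum over exact states, so
\[
F\ge f^*-\err\,\sup_{x\in B}\Big(\sum_j\pi_ju_j(x)-\frac1\kappa\sum_iu_{j_i}(x)\Big).
\]
Fix the state and take expectations over the sample. The left side becomes $z^m$. The bracket is linear in $u$, and changes by at most $2\alpha$ when $u$ moves by $\alpha$ in $\ell_\infty$. Its supremum is thus at most $2\alpha$ plus its maximum over $M(\alpha)$ fixed points of the unit cube. By \eqref{eq:max}, that maximum has expectation at most $\sqrt{\log M(\alpha)/(2\kappa)}$.

\textbf{Proof of second statement:}
We count linear regions as in \cite{raghu}. An arrangement of $n$ hyperplanes cuts a polytope in $\R^d$ into at most $\sum_{i\le d}\binom ni\le(n+1)^d$ full-dimensional cells. Applying this layer by layer covers $B$ by at most $(n+1)^{d(m-1)}$ polytopes, on each of which every neuron is affine.

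Each polytope is defined by at most $2d+n(m-1)$ inequalities. Its number of vertices is at most
\[
\binom{2d+n(m-1)}d\le\big(e(2+n(m-1))\big)^d\le(n+1)^{d(m+2)}.
\]
Every $u(x)$ is a convex combination of the values of $u$ at these vertices. Hence $\log M(0)\le d(2m+1)\log(n+1)\le3dm\log(n+1)$. For $k\ge2d$, apply the first statement with $\alpha=0$ and use $2(k-d)\ge k$. For $k<2d$, the claimed minimum equals $1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\proplower*
The network decodes about $dm\log n$ bits from its input and evaluates $N$ tests on them. Any $k$ tests can be biased together, but all $N$ cannot. The encoding is redundant enough that no $k$ decoding neurons detect the bias. Sawtooth decoding follows \cite{bartlett,telgarsky}, and random parity tests are a familiar source of relaxation gaps \cite{schoenebeck}.

\begin{proof}
Put $K=30000$, $L=m-2$, $t=\lfloor\frac12\log_2n\rfloor$, and
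\[
V=\lfloor dLt/4\rfloor,\quad g=K\lceil k/V\rceil,\quad N=KVg,\quad
p=\lceil\log_2N\rceil,\quad q=2^t,\quad Q=4qk.
\]
We have $N\le K^2(k+V)$ and $3\le dmk\le n^{1/C_0}$. For a large enough absolute constant $C_0$, it follows that
\begin{equation}\label{eq:sizes}
4p+1\le t/2,\qquad dLt\le5V,\qquad d(2Q+1)+2V+1+2N\le n.
\end{equation}

\paragraph{Messages and tests:}
A \emph{message} consists of $dL$ blocks of $t$ bits, one block for each input coordinate and each $i\in[L]$. Read $4p$ bits of the first block as a polynomial $P$ of degree at most three over $\mathbb F_{2^p}$. Fix distinct field elements $\alpha_1,\dots,\alpha_N$, and put $h_j=(-1)^{\operatorname{Tr}P(\alpha_j)}$. For a uniform message, the $h_j$ are four-wise independent uniform signs. Adding a constant of trace one to $P$ negates all of them.

Read $2V+1$ other bits as signs $s_1,\dots,s_V$, $s'_1,\dots,s'_V$ and $s_0$. We call these signs and the $h_j$ \emph{literals}. Each literal depends on a single block.

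Take the bipartite multigraph of Lemma~\ref{lm:graph}, with edges $(u_j,v_j)$ for $j\in[N]$. The $j$-th test is
\[
T_j=\sigma_{j1}s_{u_j}+\sigma_{j2}s'_{v_j}+\sigma_{j3}s_0+\sigma_{j4}h_j,
\qquad\sigma_{ji}\in\{\pm1\}.
\]
Choose the $\sigma_{ji}$ independently and uniformly. For a fixed message, the $|T_j|$ are then independent, lie in $[0,4]$, and have mean $3/2$. There are at most $2^{5V}$ messages. By \eqref{eq:max}, we can fix the signs so that
\begin{equation}\label{eq:sound}
\sum_j|T_j|\le\tfrac32N+6\sqrt{NV}\qquad\text{for every message.}
\end{equation}

\paragraph{The network:}
Let $B=[0,Q]^d$. For each input coordinate, let $X_1$ be that coordinate, and define
\[
X_{i+1}=2Q\operatorname{dist}(X_i,\mathbb Z)\in[0,Q].
\]
Layer $i\in[L]$ contains the \emph{decoding neurons} $[X_i-\theta]_+$ for $\theta\in\{0,\frac12,1,\dots,Q\}$. Every continuous function of $X_i$ that is linear between consecutive multiples of $\frac12$ is an affine function of their outputs. In particular, $X_{i+1}$ is.

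A \emph{digit} is an integer $\omega\in[0,Q)$. Write $\omega=2qa+e$ with $0\le e<2q$. Its \emph{cell} is $a\in\{0,\dots,2k-1\}$, and its \emph{block value} is the $t$-bit number $\min(e,2q-1-e)$. Within a cell, each block value occurs at two digits, placed symmetrically about $2qa+q-\frac12$.

We compute each literal of the block attached to $X_i$ as a function of $X_i$. On $[\omega,\omega+\frac12]$, it takes the value prescribed by the block value of $\omega$. It is linear between these intervals, and constant after the last one. A literal $\xi\in[-1,1]$ is passed on to layer $L$ by \emph{carrying neurons} $[1+\xi]_+=1+\xi$.

Layer $m-1$ consists of the $2N$ neurons $[T_j]_+$ and $[-T_j]_+$, and the output is $f=-\sum_j|T_j|$. By \eqref{eq:sizes}, the width is at most $n$.

At any input, the literals of each block form a convex combination of their values at two block values. So the vector of all literals is a convex combination of its values at messages. Convexity and \eqref{eq:sound} give
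\begin{equation}\label{eq:truth}
f^*\ge-\tfrac32N-6\sqrt{NV}.
\end{equation}

A \emph{grid input} has coordinates of the form $\sum_{i=1}^L\omega_i(2Q)^{1-i}$, where the $\omega_i$ are digits. At such an input,
\[
X_i=\sum_{i'\ge i}\omega_{i'}(2Q)^{i-i'}\in[\omega_i,\omega_i+\tfrac12].
\]
Thus each $X_i$ is linear in the digits, and every message is realized.

In particular, the exact range of $T_j$ is $[-4,4]$. Each neuron of layer $m-1$ has slope $\frac12$, offsets $0$ and $2$, and coefficient $-1$. The contributions of $T_j$ and $-T_j$ cancel in back-substitution, so all earlier coefficients vanish. Hence $\err=4N$.

\paragraph{A state of the closure:}
Put $\delta=1/(4\sqrt{3g})$. Give the input and the layers $1,\dots,L$ their mean values under a uniformly random grid input. Give every neuron of layer $m-1$ the values $z=0$ and $y=\frac34+\frac\delta4$. Since $\E T_j=0$, the affine equations hold. This state has output $-N(\frac32+\frac\delta2)$.

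Fix $I\subseteq H$ with $|I|\le k$. We construct a random grid input at which the mean of $(x,z_I,y_I)$ agrees with this state. Let $J$ be the set of tests with a neuron in $I$. Let $\mu$ be the law on messages given by Lemma~\ref{lm:tilt} for $J$ and the signs $\tau_j=-\prod_i\sigma_{ji}$.

Draw the cells of all digits independently and uniformly. Call the outcome \emph{good} if, for every decoding neuron $[X_i-\theta]_+$ in $I$, the threshold $\theta$ lies outside $(2qa,2q(a+1))$, where $a$ is the cell drawn for $\omega_i$. Each such neuron excludes at most one of $2k$ cells, so the outcome is good with some probability $\pi\ge\frac12$.

After a good outcome, draw the message from $\mu$ with probability $1/(2\pi)$. In all other cases, draw it uniformly. Finally, choose each digit uniformly between the two that have the drawn cell and block value. We check each kind of variable.
\begin{itemize}
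\item \emph{Inputs and decoding neurons.} Condition on the cells. If they are not good, the digits have the same conditional law as for a uniform grid input. If they are good, the input and both variables of each decoding neuron in $I$ are affine in the digits. Each digit has conditional mean $2qa+q-\frac12$, whatever the law of the message. In both cases the conditional means are those of a uniform grid input.
\item \emph{Carrying neurons.} The message has law $\frac12\mu+\frac12(\text{uniform})$. So each literal has mean zero, as it has under the uniform law.
\item \emph{Test neurons.} For $j\in J$, the four summands $\xi_1,\dots,\xi_4$ of $T_j$ have density $1-\delta\xi_1\xi_2\xi_3\xi_4$ with respect to uniform signs. For uniform signs, $\E|\sum\xi_i|=\frac32$ and $\E[|\sum\xi_i|\prod\xi_i]=-\frac12$. Hence $T_j$ is symmetric and $\E[\pm T_j]_+=\frac34+\frac\delta4$.
\end{itemize}
So the state lies in $P_k$, and it also satisfies all valid cuts in $(x,z_I,y_I)$. Together with \eqref{eq:truth}, this gives
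\[
\Delta_k\ge\frac{N}{8\sqrt{3g}}-\frac{6N}{\sqrt{Kg}}\ge\frac{N}{28\sqrt g}=\frac{\err}{112\sqrt g}.
\]
Finally, $g\le2K\max(1,k/V)$, and $V\ge dLt/5$ is at least an absolute constant times $dm\log n$.
\end{proof}

\begin{lemma}[Small edge sets can be spread out]\label{lm:graph}
There is a bipartite multigraph with $V$ vertices on each side and $N$ edges that has the following property. In any set of at most $k$ edges, each edge can be assigned to one of its endpoints so that no vertex receives more than $g$ edges.
\end{lemma}
\begin{proof}
By Hall's theorem, it suffices that any $r$ vertices span at most $gr$ edges of the set. This is automatic unless $r<k/g\le V/K$.

Draw the $N$ edges independently and uniformly. An edge lies within a given set of $r$ vertices with probability at most $r^2/(4V^2)$. For $1\le r<V/K$, the probability that some $r$ vertices span at least $gr$ edges is therefore at most
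\[
\Big(\frac{2eV}r\Big)^r\Big(\frac{eKr}{4V}\Big)^{gr}
\le\Big(\frac{e^2K}2\Big(\frac e4\Big)^{K-1}\Big)^r\le4^{-r}.
\]
These bounds sum to less than one.
\end{proof}

\begin{lemma}[Biasing any $k$ tests]\label{lm:tilt}
Let $J\subseteq[N]$ with $|J|\le k$, and let $\tau_j\in\{\pm1\}$. There is a law on messages such that
\[
\E[s_{u_j}s'_{v_j}s_0h_j]=\frac{\tau_j}{2\sqrt{3g}}\qquad(j\in J).
\]
Under this law, every literal has mean zero, and so does every product of two or three of the four literals of a test.
\end{lemma}
\begin{proof}
For a uniform message and $w\in\R^N$, four-wise independence gives $\E(w\cdot h)^2=\|w\|^2$ and $\E(w\cdot h)^4\le3\|w\|^4$. By H\"older's inequality, $\E|w\cdot h|\ge\|w\|/\sqrt3$. The left side is the support function of the compact convex set $\{\E[\phi(h)h]:|\phi|\le1\}$. So this set contains the ball of radius $1/\sqrt3$.

Assign the edges of $J$ as in Lemma~\ref{lm:graph}. As in Littlewood's argument \cite{littlewood}, we randomize one side and let the other respond. Draw $s$, $s_0$ and $P$ independently and uniformly. For a right vertex $v$, consider the vector whose $j$-th entry is $\tau_js_{u_j}s_0/\sqrt{3g}$ if $j$ is assigned to $v$, and zero otherwise. Its norm is at most $1/\sqrt3$. Given $(s,s_0)$, it therefore equals $\E[\phi_v(h)h]$ for some $|\phi_v|\le1$. Draw the sign $s'_v$ with conditional mean $\phi_v(h)$.

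Then $\E[s_{u_j}s'_{v_j}s_0h_j]$ equals $\tau_j/\sqrt{3g}$ if $j$ is assigned to its right endpoint, and zero otherwise. Exchanging the two sides and mixing the two laws equally gives the required means.

Finally, multiply the four groups $s,s',s_0,h$ by four signs, drawn uniformly subject to having product one. This preserves the product of all four literals of each test, and gives every shorter nonempty product mean zero.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}
\propgauss*

\paragraph{Coordinates:}
Let $c=z(x_0)$, $v^\ell=y^\ell(x_0)$, $S_j=\one\{c_j>0\}$ and $\chi_j=2S_j-1$. For a state, put
\[
\delta=x-x_0,\qquad t=z-c,\qquad r_j=y_j-S_jz_j.
\]
The vectors $c$ and $t$ are indexed by $H$ together with the output index $o$. We have $t^1=W^1\delta$ and $t^{\ell+1}=W^{\ell+1}(S^\ell t^\ell+r^\ell)$. So states correspond to pairs $(\delta,r)$ with $\|\delta\|_\infty\le\epsilon$, and
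\[
t=J\delta+Kr,\qquad z^m=f(x_0)+g\delta+ar
\]
for matrices $J,K$ whose output rows are $g,a$. Each layer of $Kr$ depends only on earlier layers of $r$. For the exact state at $x$,
\begin{equation}\label{eq:res}
r_j(x)=[-\chi_jz_j(x)]_+\le[\,|t_j(x)|-|c_j|\,]_+.
\end{equation}

\paragraph{Parameters:}
Put
\[
s=\frac\rho{\sqrt k},\quad\lambda=\sqrt{\frac{\log d}d},\quad\nu=\lceil d^{1-\gamma}\rceil,\quad
\eta=md^{-\gamma/2}\log d,\quad\tau=\sqrt\eta\,s.
\]
Then $\Lambda=(m-1)\sqrt d\,s^2/(8\pi)$, and the hypotheses give
\begin{equation}\label{eq:par}
d^{-\gamma/2}\le\eta\le d^{-\gamma/6}\log d,\qquad m\lambda\sqrt\nu=o(\eta),\qquad
k\le sd^{1-\gamma}\le d^{-\gamma}\nu.
\end{equation}
Using $\rho^2/\tau=ks/\sqrt\eta\le d^{1-3\gamma/4}s^2$, we also get
\begin{equation}\label{eq:small}
\lambda\,(\sqrt k\,\rho+\rho^2/\tau+md\tau^2)=o(\Lambda).
\end{equation}
Fix $\theta\in(0,1/10)$. Put $R=(1+5\eta)\rho$, $\bar s=R/\sqrt k$, $\sigma=(1-5\theta)s$, and
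\[
\psi(c)=\min\Big\{\bar s,\frac{\bar s^2}{4|c|}\Big\}\one\{|c|\le R\},\qquad
\beta(c)=\frac{\sigma^2}{4(|c|+\sigma)}\one\{|c|\le\theta\rho\}.
\]
For a function $\phi$, write $\bar\phi$ for its mean under $\mathcal N(0,2)$. Below, $C$ denotes constants depending only on $\gamma,\rho_0,\theta$, and ``w.h.p.'' means with probability tending to one.

\begin{proof}
We combine Lemmas~\ref{lm:outer}--\ref{lm:state}, which follow this proof, and work on the event where they all hold. Parts (a) and (b) of Lemma~\ref{lm:geometry} give $|f(x_0)-f^*-\rho|\le5\eta\rho$. This is the first statement.

By Lemma~\ref{lm:state}, $\|a\|_\infty\le C\lambda$. So Lemma~\ref{lm:geometry}(d) and \eqref{eq:small} show that $a\,r(x)=o(\Lambda)$ uniformly on $B$. Hence
\begin{equation}\label{eq:fstar}
f^*=f(x_0)-\epsilon\|g\|_1+o(\Lambda).
\end{equation}

\textbf{Upper bound:}
The density of $\mathcal N(0,2)$ is at most $1/(2\sqrt\pi)$, and $\int\psi=\frac12\bar s^2\log(4e\sqrt k)$. Lemma~\ref{lm:outer} applies by Lemma~\ref{lm:geometry}(b). With Lemma~\ref{lm:state}(a), \eqref{eq:small} and \eqref{eq:fstar}, it gives
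\begin{equation}\label{eq:up}
\Delta_k\le(2+o(1))\,\Lambda\log(4e\sqrt k).
\end{equation}

\textbf{Lower bound:}
We check that the state $(\delta^*,r^*)$ of Lemma~\ref{lm:state} meets the conditions of Lemma~\ref{lm:inner}. For large $d$, it has $\|t_H\|_\infty\le\tau\le\min(\sigma/12,\theta\rho)$. Note that $y_j\ge[z_j]_+$ is equivalent to $r_j\ge[-\chi_jz_j]_+$, and that $y_j(y_j-z_j)=r_j(r_j+\chi_jz_j)$.
\begin{itemize}
\item If $|c_j|>\tau$, then $\chi_jz_j>0$ and $0\le r^*_j\le\beta(c_j)\le\sigma/4$. So $y_j\ge[z_j]_+$, and $4y_j(y_j-z_j)\le4\beta(c_j)(|c_j|+\sigma)\le\sigma^2$.
\item If $|c_j|\le\tau$, then $[-\chi_jz_j]_+\le\tau\le r^*_j\le\sigma/3$. So $y_j\ge[z_j]_+$, and $4y_j(y_j-z_j)\le4\cdot\frac\sigma3\cdot\frac\sigma2\le\sigma^2$.
\item If $|c_j|>\theta\rho$, then $r_j^*=0$ and $y_j=[z_j]_+$. Every other neuron has $|z_j|\le h:=2\theta\rho$.
\end{itemize}
Also, $\sqrt k(\sigma+\tau)+2h=(1-\theta+\sqrt\eta)\rho\le(1-5\eta)\rho$ for large $d$. By Lemma~\ref{lm:geometry}(c) and Lemma~\ref{lm:inner}, the state lies in $P_k$.

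Since $\int\beta=\frac12\sigma^2\log(1+\theta\rho/\sigma)$, Lemma~\ref{lm:state}(b) and \eqref{eq:fstar} give
\begin{equation}\label{eq:low}
\Delta_k\ge(2-o(1))(1-5\theta)^2e^{-\theta^2\rho_0^2/4}\,\Lambda\log(1+\theta\sqrt k).
\end{equation}
Taking $\theta=1/20$ in \eqref{eq:up} and \eqref{eq:low} proves the second statement. If $k\to\infty$, both logarithms are $(\frac12+o(1))\log k$. Since $\theta$ can be arbitrarily small, the third statement follows.
\end{proof}

The first two lemmas hold for every ReLU network.

\begin{lemma}[Outer bound on the closure]\label{lm:outer}
If $\|t(x)\|_{(k)}\le R$ for all $x\in B$, then every state of $P_k$ satisfies
\[
z^m\ge f(x_0)-\epsilon\|g\|_1-\sum_j[-a_j]_+\psi(c_j)-\sqrt k\,R\,\|a\|_\infty.
\]
\end{lemma}
\begin{proof}
Put $e_j=\max(r_j^2,4|c_j|r_j)$. By \eqref{eq:res}, exact states have $e_j\le t_j^2$. They therefore satisfy
\[
r\ge0,\qquad r_j=0\ \text{ if }|c_j|>R,\qquad\sum_{j\in I}e_j\le R^2\ \text{ if }|I|\le k.
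\]
These are convex conditions on at most $k$ neurons each, so they hold on $P_k$. Hence fewer than $k$ neurons have $e_j>\bar s^2$, and their $r_j$ sum to at most $\sqrt kR$. Every other neuron has $r_j\le\psi(c_j)$.
\end{proof}

\begin{lemma}[Inner bound on the closure]\label{lm:inner}
Suppose that for every $I\subseteq H$ with $|I|\le k$, the set $\{t_I(x):x\in B\}$ contains the ball of radius $R'$ about zero. Consider a state such that, for all $j\in H$,
\[
y_j\ge[z_j]_+,\qquad4y_j(y_j-z_j)\le\sigma^2,\qquad|z_j|\le h\ \text{ whenever }y_j>[z_j]_+.
\]
If $\sqrt k(\sigma+\|t_H\|_\infty)+2h\le R'$, then the state lies in $P_k$.
\end{lemma}
\begin{proof}
Fix $I$. We construct a finitely supported random vector $Z$ with $\E Z=z_I$ and $\E[Z]_+=y_I$. If $y_j=[z_j]_+$, let $Z_j=z_j$.

For the other $j\in I$, we use Scarf's two-point law \cite{scarf}. Put $\mu_j=2y_j-z_j>|z_j|$, and let $Z_j=\sgn(z_j)\mu_j(1-2\xi_j)$, where $\xi_j\in\{0,1\}$ has mean $p_j=(1-|z_j|/\mu_j)/2$. Then $\E Z_j=z_j$, $\E[Z_j]_+=y_j$ and $\operatorname{Var}Z_j=\mu_j^2-z_j^2\le\sigma^2$. Moreover,
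\[
(Z_j-z_j)^2=(\mu_j-|z_j|)^2+w_j\xi_j,\qquad w_j:=4\mu_j|z_j|\le4h(h+\sigma).
\]

It remains to couple the $\xi_j$. The point $p$ is a convex combination of vertices of the polytope $\{\xi:0\le\xi\le1,\ w\cdot\xi=w\cdot p\}$. Each vertex has at most one fractional coordinate. Draw a vertex from this combination and round that coordinate without bias. Then $\E\xi=p$, and $w\cdot\xi\le w\cdot p+\max_jw_j$ always. Thus every value of $Z$ satisfies
\[
\|Z-z_I\|^2\le k\sigma^2+4h(h+\sigma)\le(\sqrt k\sigma+2h)^2.
\]
So $\|Z-c_I\|\le R'$, and every value of $Z$ equals $z_I(x')$ for some $x'\in B$.
\end{proof}

\paragraph{Conditioning on the forward pass:}
We use Gaussian conditioning, as in \cite{montanari}. Given the earlier layers, the entries of $c^\ell$ are independent $\mathcal N(0,2\|v^{\ell-1}\|^2/d)$ variables. By Bernstein's inequality and the Gaussian tail bound, w.h.p.\ $\|c\|_\infty\le C\sqrt{\log d}$, and each hidden layer satisfies
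\[
\|v^\ell\|^2=d(1+O(m\lambda)),\qquad\operatorname{tr}S^\ell=\tfrac d2(1+O(\lambda)).
\]
By Chernoff's bound, w.h.p.\ we also have, uniformly over hidden layers,
\begin{equation}\label{eq:count}
\sum_{j\text{ in layer }\ell}\phi(c_j)=(1+o(1))\,d\,\bar\phi
\end{equation}
for $\phi=\psi$, $\beta$, $\one\{|\cdot|\le\tau\}$ and $\one\{|\cdot|\le2d^{-3\gamma/2}\}$. Indeed, these functions are supported in a fixed bounded interval, and each has $d\bar\phi/\max\phi\ge d^{\gamma/2}/C$. The last two sums are then at most $d\tau$ and $2d^{1-3\gamma/2}$, respectively.

Fix a vector $c$ with all these properties. Conditionally on it, we may write
\[
W^\ell=G^\ell+(c^\ell-G^\ell v^{\ell-1})\frac{(v^{\ell-1})^\top}{\|v^{\ell-1}\|^2},
\]
where the $G^\ell$ are independent matrices with independent $\mathcal N(0,2/d)$ entries. All probabilities below refer to the $G^\ell$.

For a row vector $u$ indexed by $H\cup\{o\}$, define its \emph{backward vectors} by $p^m=u^m$ and $p^\ell=u^\ell+p^{\ell+1}W^{\ell+1}S^\ell$. Then $uJ=p^1W^1$, and layer $\ell$ of $uK$ is $p^{\ell+1}W^{\ell+1}$. The vector $p^\ell$ depends only on $G^{\ell+1},\dots,G^m$, and
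\begin{equation}\label{eq:rankone}
p^\ell W^\ell=p^\ell G^\ell+\zeta_\ell\frac{(v^{\ell-1})^\top}{\|v^{\ell-1}\|^2},\qquad
\zeta_\ell:=p^\ell c^\ell-p^\ell G^\ell v^{\ell-1}.
\end{equation}

\begin{lemma}[One backward pass]\label{lm:back}
Let $2\le q\le\nu$, and let $u$ be a fixed $q$-sparse unit vector. With probability at least $1-d^{-10q}$, for all $\ell\in[m]$,
\begin{gather*}
\Big|\|p^\ell\|^2-\sum_{i\ge\ell}\|u^i\|^2\Big|\le Cm\lambda\sqrt q,\qquad|\zeta_\ell|\le C\sqrt{q\log d},\\
\|p^\ell W^\ell\|_{(q)}\le C\lambda\sqrt q,\qquad
\big|\epsilon\|uJ\|_1-\rho\big|\le C\rho m\lambda\sqrt q.
\end{gather*}
\end{lemma}
\begin{proof}
We go down from $\ell=m$, maintaining $\|p^\ell\|\le2$. Given the later layers, $X=p^\ell G^\ell$ has independent $\mathcal N(0,2\|p^\ell\|^2/d)$ entries. By Gaussian concentration, a $1$-Lipschitz function of $X$ is within $C\lambda\sqrt q$ of its mean, except with probability $d^{-12q}$. We apply this to the following functions, omitting the second and third when $\ell=1$:
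\begin{center}
\begin{tabular}{ll}
function & mean\\\hline
$Xv^{\ell-1}/\|v^{\ell-1}\|$ & $0$\\
$\langle XS^{\ell-1},u^{\ell-1}\rangle$ & $0$\\
$\|XS^{\ell-1}\|$ & $\|p^\ell\|(1+O(\lambda))$\\
$\|X\|_{(q)}$ & at most $C\lambda\sqrt q$\\
$\|X\|_1/\sqrt d$ & $2\|p^\ell\|/\sqrt\pi$
\end{tabular}
\end{center}
Since $W^{i+1}S^ic^i=c^{i+1}$, we have $p^\ell c^\ell=\sum_{i\ge\ell}u^ic^i$. Its absolute value is at most $C\sqrt{q\log d}$. With the first row, this bounds $\zeta_\ell$. The last term in \eqref{eq:rankone} then has norm at most $C\lambda\sqrt q$.

The second and third rows now give $\|p^{\ell-1}\|^2=\|u^{\ell-1}\|^2+\|p^\ell\|^2+O(\lambda\sqrt q)$. Since $m\lambda\sqrt q=o(1)$, the induction continues. The last two rows give the remaining claims, and a union bound over at most $5m$ events finishes the proof.
\end{proof}

\begin{lemma}[Reachable values of small groups]\label{lm:geometry}
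The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every $\nu$-sparse unit vector $u$ has $|\epsilon\|uJ\|_1-\rho|\le\eta\rho$ and $\|uK\|_{(\nu)}\le\eta$.
\item[(b)] For all $x\in B$, $\|Kr(x)\|_{(\nu)}\le4\eta\rho$ and $\|t(x)\|_{(\nu)}\le R$.
\item[(c)] For $|I|\le k$, the set $\{t_I(x):x\in B\}$ contains the ball of radius $(1-5\eta)\rho$ about zero.
\item[(d)] For all $x\in B$, $\|r(x)\|_1\le4\rho^2/\tau+md\tau^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are at most $d^{2\nu}$ supports of size $\nu$. The unit sphere on each has a $(1/d)$-net of size at most $d^{2\nu}$. By Lemma~\ref{lm:back} and \eqref{eq:par}, w.h.p.\ both bounds hold on all these nets with $\eta/4$ in place of $\eta$. Both $\epsilon\|uJ\|_1$ and $\|uK\|_{(\nu)}$ are seminorms in $u$, so the maximum of each on a sphere is at most twice its maximum on the net. This gives the second bound. It also shows that moving to the nearest net point changes $\epsilon\|uJ\|_1$ by $O(\rho/d)$, which gives the first.

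(b) We use the sparsity of sign changes, as in \cite{allenzhu}. By duality, (a) gives $\|J\delta\|_{(\nu)}\le(1+\eta)\rho$, and $\|Kr\|_{(\nu)}\le\eta\|r\|$ for $\nu$-sparse $r$.

Suppose that $\|t^{\le\ell}(x)\|_{(\nu)}\le2\rho$, which holds for $\ell=1$. Fewer than $\nu$ neurons of these layers have $|t_j|>2\rho/\sqrt\nu$. By \eqref{eq:res} and \eqref{eq:par}, any other neuron with $r_j\ne0$ has $|c_j|\le2\rho/\sqrt\nu\le2d^{-3\gamma/2}$. There are at most $2md^{1-3\gamma/2}\le\nu$ of those. So $r^{\le\ell}(x)$ is a sum of two $\nu$-sparse vectors, each of norm at most $2\rho$. This gives $\|Kr^{\le\ell}(x)\|_{(\nu)}\le4\eta\rho$, and hence $\|t^{\le\ell+1}(x)\|_{(\nu)}\le R\le2\rho$. Induction proves (b).

(c) The convex set $\{J_I\delta:\|\delta\|_\infty\le\epsilon\}$ has support function $u\mapsto\epsilon\|uJ\|_1$. By (a), it contains the ball of radius $(1-\eta)\rho$. Let $\|w\|\le(1-5\eta)\rho$, and consider
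\[
x\longmapsto\{x'\in B:\ J_I(x'-x_0)=w-K_Ir(x)\}.
\]
This map has a closed graph and convex values, which are nonempty by (b). Kakutani's theorem gives a fixed point $x$, and there $t_I(x)=w$.

(d) For large $d$, \eqref{eq:par} gives $\tau^2\nu\ge\eta d^\gamma\rho^2>4\rho^2$. By (b), fewer than $\nu$ neurons have $|t_j|>\tau$. They contribute at most $\sum t_j^2/\tau\le4\rho^2/\tau$. The others have $r_j\le\tau\one\{|c_j|\le\tau\}$, and contribute at most $md\tau^2$.
\end{proof}

From now on, $p^\ell$ denotes the backward vectors of the unit vector $e_o$. Put $\tilde g=p^1G^1$ and $\tilde a^\ell=p^{\ell+1}G^{\ell+1}$. Define a state by
\[
\delta^*=-\epsilon\sgn\tilde g,\qquad
r_j^*=\beta(c_j)\one\{\tilde a_j<0\}+\tau\one\{|c_j|\le\tau\}.
\]

\begin{lemma}[A nearly optimal state]\label{lm:state}
W.h.p., $\|a\|_\infty\le C\lambda$ and the following hold.
\begin{enumerate}
\item[(a)] $\sum_j[-a_j]_+\psi(c_j)=(1+o(1))(m-1)\sqrt{d/\pi}\;\bar\psi$.
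\item[(b)] $g\delta^*+ar^*\le-\epsilon\|g\|_1-(1-o(1))(m-1)\sqrt{d/\pi}\;\bar\beta$.
\item[(c)] $|(J\delta^*+Kr^*)_i|\le C\eta s$ for every $i\in H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:back} with $q=2$ to $e_o$, and to $e_i$ and $(e_i+e_o)/\sqrt2$ for all $i\in H$. This gives $\|a\|_\infty\le C\lambda$. Let $\hat p^\ell$ be the backward vectors of $e_i$. By linearity and polarization,
\begin{equation}\label{eq:corr}
\|p^\ell\|=1+o(1),\qquad\|\hat p^\ell\|\le2,\qquad|\langle\hat p^\ell,p^\ell\rangle|\le Cm\lambda.
\end{equation}

We first remove the last term of \eqref{eq:rankone}. All the relevant $\zeta_\ell$ are $O(\sqrt{\log d})$. Each of $\psi(c_j)$, $\beta(c_j)$ and $r_j^*$, multiplied by $v_j\le|c_j|$, is at most $s^2$. In a sum weighted by one of them, replacing $W^{\ell+1}$ by $G^{\ell+1}$ in \eqref{eq:rankone} therefore costs at most $Cs^2\sqrt{\log d}$ per layer. In a product with $\delta^*$, or in $\epsilon\|g\|_1$, it costs at most $C\epsilon\sqrt{\log d}\le C\rho\lambda$. The total cost is both $o(\Lambda)$ and $O(\eta s)$.

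(a), (b) Let $\phi$ be $\psi$ or $\beta$, so that $s^2/C\le\bar\phi\le Cs^2\log d$ and $\phi\le2s$. Given $p^{\ell+1}$, the entries of $\tilde a^\ell$ are independent Gaussians. The sum of $[-\tilde a_j]_+\phi(c_j)$ over layer $\ell$ has mean $\|p^{\ell+1}\|\sum_j\phi(c_j)/\sqrt{\pi d}$. Except with probability $d^{-10}$, it deviates from this mean by at most
\[
C\lambda\Big(\sum_j\phi(c_j)^2\Big)^{1/2}\le Cs^{3/2}\log d=o(\sqrt d\,s^2),
\]
where we used \eqref{eq:count} and $ds\ge d^\gamma$. With \eqref{eq:count} and \eqref{eq:corr}, this proves (a). For (b), note also that $\tilde g\delta^*=-\epsilon\|\tilde g\|_1$, and that the second term of $r^*$ contributes at most $C\lambda md\tau^2=o(\Lambda)$.

(c) Fix $i$ and a hidden layer $\ell$, and put $X=\hat p^{\ell+1}G^{\ell+1}$. Given the later layers, the pairs $(X_j,\tilde a_j)$ are independent centered Gaussian vectors, and
\[
\E[X_jr^*_j]=-\beta(c_j)\frac{\langle\hat p^{\ell+1},p^{\ell+1}\rangle}{\|p^{\ell+1}\|\sqrt{\pi d}}.
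\]
By \eqref{eq:count} and \eqref{eq:corr}, these means sum to at most $Cms^2\log^{3/2}d$ in absolute value.

The terms $X_jr_j^*$ are independent and sub-Gaussian, since $|X_jr_j^*|\le|X_j|\bar r_j$ for $\bar r_j=\beta(c_j)+\tau\one\{|c_j|\le\tau\}$. Also, $\sum_j\bar r_j^2\le Cds^3\log d$. By Hoeffding's inequality, their sum deviates from its mean by at most $Cs^{3/2}\log d$, except with probability $d^{-10}$. Adding the layers and using $s\le d^{-\gamma}$ gives
\[
|(Kr^*)_i|\le C\big(m^2s^2\log^{3/2}d+ms^{3/2}\log d\big)\le C\eta s.
\]

The same argument applies to $\sum_j(\hat p^1G^1)_j\delta_j^*$. Its mean is $O(\rho m\lambda)$ and its deviation is $O(\rho\lambda)$. Since $\rho m\lambda=sm\lambda\sqrt k\le\eta s$, a union bound over $i$ and $\ell$ completes the proof.
\end{proof}

\end{document}
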